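\documentclass[journal,comsoc]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\pE}{p_{\mathrm{E}}}

\begin{document}

\title{A Sharp Age of Information Threshold for\\ Feedback-Free Access with Hidden Groups}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a fully connected network, semi-persistent scheduling (SPS) can make the age-violation probability arbitrarily small by using long reservations. We determine what is possible when nodes are hidden from each other. We consider $V$ identical, synchronized nodes that send fresh samples over a collision channel without feedback. They form a fixed number $k\ge2$ of equally large groups, and each node senses only its own group. We prove that the smallest age-violation probability over all protocols tends to zero as $V\to\infty$ if and only if the age threshold is at least $(1-o(1))kV$ slots. We also give a variational formula for its limit at every threshold proportional to $V$. For thresholds $\theta\ge(1+\delta)kV$ with fixed $\delta>0$, hopping schedules with one transmission per node and frame achieve probability $V^{-\Omega(\theta/(V\ln\ln V))}$, and this exponent is optimal up to a factor $O(\ln\ln V)$. In contrast, the age-violation probability of SPS with more slots than nodes and ending probability at most $1/2$ stays bounded away from zero at every threshold proportional to $V$. For two groups, the optimum at $\theta=2V$ is $\Theta(1/\ln V)$, and one protocol asymptotically attains both the optimal limit curve and the optimal average age.
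\end{abstract}

\section{Introduction}
A controller that relies on status updates from surrounding vehicles needs recent information about each of them. The Age of Information (AoI) measures how old the latest received update is \cite{kaul}. Safety requirements are often stated in terms of the age-violation probability, the probability that the AoI reaches a given threshold.

Vehicular broadcast typically has no acknowledgments, so semi-persistent scheduling (SPS) avoids collisions by sensing. A node takes a slot that it has found idle and keeps it for many frames. If all nodes hear each other, long reservations make the schedule almost collision-free. Now suppose that two platoons approach an intersection and a building blocks the radio path between them. A receiver at the intersection suffers collisions that neither platoon can detect, and long reservations make these collisions last.

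One might expect the missing coordination to cause a fixed probability of age violation whenever the threshold is a fixed multiple of the number of nodes. We show that this is true only below a critical multiple, and that the critical multiple equals the number of mutually hidden groups.

\subsection{Prior Work}
Our starting point is the work of Bezmenov, Frey, Utkovski and Stanczak \cite{bezmenov}. They approximate the AoI distribution of SPS under full connectivity and observe that the average AoI and the age-violation probability favor different reservation lengths. They leave hidden nodes to future research, with the expectation that these matter little unless reservations are short. Persistence under distance-dependent propagation is modeled in \cite{rolich}. Proposed remedies for persistent collisions include one-shot transmissions \cite{fouda} and piggybacked collaboration \cite{peng}. These works evaluate particular protocols. For access with neither feedback nor sensing, Zhu et al.\ \cite{zhu} obtain an asymptotic average AoI of about $2.156V$, together with lower bounds on the average AoI.

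The model of mutually hidden groups with a common receiver goes back to Tobagi and Kleinrock \cite{tobagi}. The classical protection against unknown interferers is a cover-free family of transmission patterns \cite{kautz,chlamtac}. A family that tolerates $k-1$ interferers and has more members than positions needs at least $k^2$ positions. This was conjectured in \cite{eff}, proved asymptotically by Huang and Liu \cite{huang}, and proved exactly by Hu and Zhang \cite{hu}. These are zero-error statements about individual users. One can also assign patterns to whole groups and expand each position into one slot per group member. However, $F$ patterns need at least $\log_2F$ positions. To make it unlikely that two groups pick the same pattern, this method therefore needs $\theta/V\to\infty$.

Our schedules avoid this growth by using ideas from Ruzsa--Szemer\'edi graphs, which are unions of induced matchings \cite{rs}. The construction for Theorem~\ref{thm:rate} is a $k$-layer adaptation of those of Fischer et al.\ \cite{fischer} and of Goel, Kapralov and Khanna \cite{gkk}. Fox, Huang and Sudakov \cite{fox} showed that the number of induced matchings is logarithmic at the critical matching size. Theorem~\ref{thm:two}(a) is a counterpart of their result for arbitrary randomized schedules that may fail. Such graphs have previously been applied to communication over shared directional multichannels \cite{birk,alon}. Our converse uses the hypergraph form of Gallai's theorem on critical graphs \cite{gallai,stehlik,sebo}.

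\subsection{Contribution and Outline}
We are not aware of an earlier determination of the optimal age-violation probability in a model with hidden nodes. For a fixed number $k\ge2$ of equally large hidden groups, we prove the following.
\begin{itemize}
\item The optimal age-violation probability vanishes in large networks exactly when the threshold is at least $(1-o(1))kV$ (Theorem~\ref{thm:threshold}). The converse holds even if every group has a central controller. Achievability needs only busy/idle sensing.
\item At every threshold proportional to $V$, the limit of the optimum is given by a variational formula (Theorem~\ref{thm:limit}).
\item Above the critical threshold, we determine the exponent of the optimum up to a factor $O(\ln\ln V)$ (Theorem~\ref{thm:rate}).
\item For two groups, we find the order of the optimum at the critical threshold. We also show that the conflict between average AoI and age violation disappears in the limit (Theorem~\ref{thm:two}).
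\end{itemize}

\noindent\textit{Paper Outline:}
Section~\ref{sec:model} defines the model. Section~\ref{sec:results} states the results and gives a numerical example. Section~\ref{sec:assumptions} discusses the assumptions, and Section~\ref{sec:conclusion} concludes. The proofs are in the appendices.

\noindent\textit{Notation:}
We write $[n]=\{1,\dots,n\}$ and $a^+=\max\{a,0\}$. Asymptotic statements refer to $V\to\infty$ with $k$ fixed. Mutual information is measured in nats.

\section{System Model}
\label{sec:model}
There are $k\ge2$ groups of $n$ nodes each, so that $V=kn$. Time is divided into slots $t=0,1,\dots$, and all nodes know $t$. In every slot, a node either transmits one packet or listens. A listening node learns whether some member of its own group is transmitting. It learns nothing about the other groups.

A receiver is in range of all $V$ nodes and never transmits. A transmission is a \emph{singleton} if none of the other $V-1$ nodes transmits in the same slot. The receiver decodes exactly the singletons.

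\subsection{Age of Information}
We tag a uniformly random node of group~1. Every packet carries a fresh sample. The AoI $\Delta(t)$ is $t-t'$, where $t'\le t$ is the latest slot with a singleton of the tagged node, and $t'=-1$ if there is none. For an integer threshold $\theta\ge1$, the \emph{age-violation probability} is
\begin{equation}
\zeta_\theta:=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\PP\big(\Delta(t)\ge\theta\big).
\end{equation}
A violation at time $t$ means that the tagged node has no singleton in the $\theta$ slots ending at $t$. The \emph{average AoI} is defined in the same way, with $\EE\Delta(t)$ in place of the probability.

\subsection{Channel Access Model}
A \emph{protocol} is a rule, the same for all nodes, that decides whether to transmit. The decision may depend on the time, on the node's past actions and observations, on private randomness, and on randomness common to all nodes. The rule may be designed for given $k$, $n$ and $\theta$. We study
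\begin{equation}
\zeta^*_\theta:=\inf_{\text{protocols}}\zeta_\theta ,
\end{equation}
which is nonincreasing in $\theta$. Our lower bounds on $\zeta^*_\theta$ use only the following property of protocols.
\begin{itemize}
\item[(P)] Given the common randomness, the transmission patterns of the $k$ groups are independent and identically distributed.
\end{itemize}

SPS, as modeled in \cite{bezmenov}, is one such protocol. Slots form frames of size $m>V$, and every node transmits once per frame. With the \emph{ending probability} $\pE\in(0,1)$, a node moves to a position chosen uniformly among those it sensed idle in the preceding frame. Otherwise it keeps its position.

\section{Main Results}
\label{sec:results}
We first record how SPS behaves with hidden groups. We then characterize the optimum over all protocols.

\subsection{SPS with hidden groups}
\begin{proposition}
\label{prop:sps}
In the stationary state, SPS with $m>V$ satisfies
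\begin{equation}
\label{eq:sps}
\zeta_\theta\ge\max\Big\{1-\frac{\theta}{m},\ \frac nm(1-\pE)^{2\lceil\theta/m\rceil+1}\Big\}.
\end{equation}
In particular, if $\pE\le1/2$ and $\theta\le aV$ with $a\ge1$, then $\zeta_\theta\ge2^{-2a-4}/(ak)$ for all $n$ and all $m>V$.
\end{proposition}
The proof is in Appendix~\ref{app:sps}. Under full connectivity, $\zeta_\theta\to0$ as $\pE\to0$ for every $\theta\ge2m$. With hidden groups, the second term in \eqref{eq:sps} tends to $n/m$ for every $\theta$, and the average AoI diverges. In this topology, long reservations therefore do not make hidden nodes negligible.

\subsection{The critical threshold}
The central result is the following.
\begin{theorem}
\label{thm:threshold}
For every $k\ge2$ there are constants $c_k,C_k>0$ such that, for all $n$ and all $\theta\le kV$,
\begin{equation}
\label{eq:main}
c_k\Big(1-\frac{\theta}{kV}\Big)\le\zeta^*_\theta\le1-\frac{\theta}{kV}+\frac{C_k}{\ln V}.
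\end{equation}
Consequently, for fixed $k$ and any sequence of thresholds $\theta=\theta(n)$,
\[
\zeta^*_\theta\to0\quad\Longleftrightarrow\quad\liminf_{n\to\infty}\frac{\theta}{kV}\ge1.
\]
\end{theorem}
The two bounds are proved in Appendices~\ref{app:converse} and~\ref{app:schedules}. A central scheduler would need $\theta=V$, so hiding the groups from each other costs exactly a factor $k$. For $k\ge3$, lost throughput does not explain this factor. The groups can make a fraction $(1-1/k)^{k-1}>1/e$ of all slots singletons, so counting singletons cannot exclude any threshold above $eV$.

The schedule for the upper bound is simple. Let $V=k^d$, and number the $V$ positions of a frame by the vectors in $\mathbb Z_k^d$. Each group draws a random \emph{label} $(i,b)\in[d]\times\mathbb Z_k$ and occupies the $n$ positions whose $i$-th coordinate is $b$. After every frame, each node adds $1$ to all coordinates of its position except the $i$-th. A group with a different label then collides with this node at most once in $k$ frames. There are only $k-1$ other groups, so one of the $k$ transmissions is a singleton unless another group has drawn the same label.

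Thus each group keeps a persistent reservation, while its members hop within it. Collisions remain frequent, but they are spread so that every node escapes in time.

\subsection{The optimum at every linear threshold}
A \emph{profile} $\nu=(A,S)$ consists of a finite set $A$ and a random subset $S\subseteq A$ with $\rho_x:=\PP(x\in S)>0$ for all $x\in A$. One should think of $A$ as the slots of one node, and of $S$ as those among them that one hidden group uses. The \emph{weight} and the \emph{blocking probability} of the profile are
\begin{equation}
W(\nu):=\sum_{x\in A}\frac1{\rho_x},\qquad
\beta(\nu):=\PP\Big(\bigcup_{l=1}^{k-1}S_l=A\Big),
\end{equation}
where $S_1,\dots,S_{k-1}$ are independent copies of $S$. The empty profile has $W=0$ and $\beta=1$. For $\lambda\ge0$, let
\begin{equation}
\label{eq:psi}
\psi_k(\lambda):=\inf\Big\{\sum_j\alpha_j\beta(\nu_j):\ \sum_j\alpha_jW(\nu_j)\le\lambda\Big\}.
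\end{equation}
The infimum is over finite lists of profiles $\nu_j$ and probability vectors $(\alpha_j)$.

\begin{theorem}
\label{thm:limit}
For all $k\ge2$, $n$ and $\theta$, we have $\zeta^*_\theta\ge\psi_k(\theta/n)$. If $k$ is fixed, $n\to\infty$ and $\theta/n\to\lambda\in(0,\infty)$, then $\zeta^*_\theta\to\psi_k(\lambda)$.
\end{theorem}
The proof is in Appendix~\ref{app:limit}. Together with Theorem~\ref{thm:threshold}, it shows that $\psi_k(\lambda)=0$ exactly when $\lambda\ge k^2$.

\subsection{Above and at the critical threshold}
A small margin above $kV$ permits almost polynomial decay in $V$.
\begin{theorem}
\label{thm:rate}
Fix $k\ge2$ and $\delta>0$. There is $c>0$ such that, for all sufficiently large $n$ and all $\theta\ge(1+\delta)kV$,
\begin{equation}
\label{eq:rate}
\frac14\Big(\frac{en}{2}\Big)^{-2k\theta/V}\le\zeta^*_\theta\le
\exp\Big(-c\,\frac{\theta}{V}\,\frac{\ln V}{\ln\ln V}\Big).
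\end{equation}
The upper bound is achieved by a protocol in which, after initialization, every node transmits once in each frame of at most $(1+\delta)V$ slots.
\end{theorem}

For two groups, the margin is necessary for such decay, and the limit curve is explicit.
\begin{theorem}
\label{thm:two}
Let $k=2$.
\begin{itemize}
\item[(a)] $\zeta^*_{2V}=\Theta(1/\ln V)$.
\item[(b)] Every protocol has $\zeta_\theta\ge(1-\theta/(2V))^+$ for all $\theta$, and average AoI at least $V-1/2$. For each $n$ there is a protocol, independent of $\theta$, such that $\zeta_\theta\le(1-\theta/(2V))^++o(1)$ uniformly in $\theta$ and the average AoI is $(1+o(1))V$.
\end{itemize}
\end{theorem}
These theorems are proved in Appendices~\ref{app:rate} and~\ref{app:two}.

\subsection{Numerical results}
Table~\ref{tab:numbers} considers two groups of $128$ nodes. All entries are evaluated from formulas. The SPS rows are the bound \eqref{eq:sps} with $m=257$. Slotted ALOHA uses transmission probability $1/V$. In the cover-free scheme, the period consists of $\theta/n$ blocks of $n$ slots, and each group uses a uniformly random half of the blocks. The last row is the hopping schedule described after Theorem~\ref{thm:threshold}, with $d=8$ and one independent label for each $512$ slots of the period (Lemma~\ref{lem:use}).

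\begin{table}[t]
\caption{Age-violation probability for $k=2$ and $V=256$}
\label{tab:numbers}
\centering
\begin{tabular}{lccc}
\toprule
 & $\theta=512$ & $\theta=1024$ & $\theta=2048$\\
\midrule
SPS, $\pE=0.02$ & $\ge0.45$ & $\ge0.41$ & $\ge0.35$\\
SPS, $\pE=0.1$ & $\ge0.29$ & $\ge0.19$ & $\ge0.083$\\
Slotted ALOHA & $0.48$ & $0.23$ & $0.052$\\
Cover-free blocks & $1/6$ & $1/70$ & $1/12870$\\
Hopping schedule & $1/16$ & $1/256$ & $1/65536$\\
\bottomrule
\end{tabular}
\end{table}

\section{Assumptions}
\label{sec:assumptions}
The results concern (i) separated groups of equal size, (ii) identical nodes without feedback, (iii) a common clock and fresh samples, and (iv) long-run performance for fixed $k$. We discuss these points in turn.

\subsection{Topology}
Once the groups are initialized, the schedules of Theorems~\ref{thm:threshold} and~\ref{thm:rate} do not depend on which groups meet. Suppose a receiver hears at most $k$ groups throughout a period and their labels differ. Then it receives an update from every scheduled member of these groups in that period. The converse is specific to $k$ separated groups of size $n$. It does not cover connected sensing graphs, where intermediate nodes could pass on information.

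\subsection{Symmetry}
If the groups were numbered $1,\dots,k$ in advance, or if the receiver could assign such numbers, time division would achieve $\theta=V$. Property (P) excludes this. It permits arbitrary communication within a group, and it permits identifiers drawn independently from a common distribution.

\subsection{Synchronization and sampling}
The schedules use the common clock to align their periods. In \cite{bezmenov}, samples are taken at the start of a frame, whereas ours are taken at transmission. Earlier sampling only increases the AoI, so all lower bounds remain valid. For a schedule with frame size $m$, the increase is less than $m$, so its guarantee holds with $\theta+m$ in place of $\theta$. The exact constant in Theorem~\ref{thm:threshold} is claimed for fresh samples only.

\subsection{Time averages and constants}
The probability $\zeta_\theta$ includes the random choice of labels. Redrawing the labels every $R$ periods changes $\zeta_\theta$ by $O(1/R)$ when the other parameters are fixed. It also makes $\zeta_\theta$ the almost sure long-run fraction of time spent in violation, averaged over the nodes.

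The constant $c_k$ comes from a compactness argument and is necessarily small for large $k$. Indeed, a uniformly random one-element subset of $[k-1]$ shows that $\psi_k((k-1)^2)\le(k-1)!/(k-1)^{k-1}$. The threshold is therefore most pronounced for a small number of groups.

\section{Conclusion}
\label{sec:conclusion}
For a fixed number $k$ of equally large hidden groups, sensing within each group suffices to make age violations vanish at a threshold of $kV$ slots. No protocol achieves this at a smaller multiple of $V$. SPS with $m>V$ and $\pE\le1/2$ does not achieve it at any fixed multiple. The schedules that do achieve it coordinate the hops of the members of each group.

Three questions remain open. We have no closed form for $\psi_k$ when $k\ge3$, and we do not know the order of $\zeta^*_{kV}$ in that case. We also do not know whether the factor $\ln\ln V$ in \eqref{eq:rate} can be removed.

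\appendices

\section{Proof of Proposition~\ref{prop:sps}}
\label{app:sps}
A node transmits once per $m$ slots, which gives $\zeta_\theta\ge1-\theta/m$.

The groups evolve independently, each as the fully connected chain of \cite{bezmenov} with $n$ nodes. This chain has a unique stationary distribution \cite[Lemma~1]{bezmenov}. By symmetry, the position of each node is uniform under it.

Let $z$ be the stationary probability that two given nodes of one group share a position. They do so only if they shared it before and both kept it, or if both moved to the same idle position. Each group senses at least $m-n\ge n$ idle positions. Hence $z\le(1-\pE)^2z+\pE^2/n$, which gives $z\le\pE/n$. The expected number of positions occupied by group~2 is therefore at least $n(1-(n-1)z)\ge n(1-\pE)$.

In a given frame, the tagged node thus collides with a node of group~2 with probability at least $n(1-\pE)/m$. A window of $\theta$ slots meets at most $\lceil\theta/m\rceil+1$ frames. Requiring such a collision in the first of them, and requiring that both nodes then keep their position, proves \eqref{eq:sps}.

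For the last claim, use the first term of \eqref{eq:sps} if $m\ge2\theta$. Otherwise $n/m\ge1/(2ak)$ and $2\lceil\theta/m\rceil+1\le2a+3$, and the second term gives the bound. \hfill$\square$

Under full connectivity, the same recursion gives $z\le\pE/(m-V)$. Every window of $2m$ slots contains a full frame, so in that case $\zeta_{2m}\le(V-1)\pE/(m-V)$.

\section{Proof of the Lower Bound in Theorem~\ref{thm:threshold}}
\label{app:converse}

\subsection{From protocols to profiles}
Fix a window $X$ of $\theta$ consecutive slots, and condition on the common randomness. Let $\varepsilon$ be the conditional probability that the tagged node has no singleton in $X$. A lower bound on $\varepsilon$ that depends only on $k$, $n$ and $\theta$ is also a lower bound on $\zeta^*_\theta$.

The \emph{pattern} $\omega$ of a group records which of its nodes transmit in which slots of $X$. There are finitely many patterns. By (P), the patterns of the $k$ groups are independent with a common law $\mu$.

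Let $S(\omega)$ be the set of slots in which the group transmits. Let $A_v(\omega)$ be the set of slots in which $v$ is the only member that transmits. The sets $A_1(\omega),\dots,A_n(\omega)$ are disjoint subsets of $S(\omega)$. Write $A=A_v(\omega)$ for the tagged node $v$ and the pattern $\omega$ of its group. Each possible value of $A$ defines a profile
\[
\nu_A:=\big(A,\ S(\omega')\cap A\big),\qquad\omega'\sim\mu .
\]
Its marginals are $\rho_x=\PP(x\in S(\omega'))$. They are positive because $\omega$ and $\omega'$ have the same law.

\begin{lemma}
\label{lem:reduction}
We have $\varepsilon=\EE\beta(\nu_A)$ and $\EE W(\nu_A)\le\theta/n$.
\end{lemma}
\begin{proof}
The tagged node has no singleton exactly when the other $k-1$ groups cover $A$. This proves the identity. Since the sets $A_v(\omega)$ are disjoint and $v$ is uniform, $\PP(x\in A)\le\rho_x/n$. Hence
\[
\EE W(\nu_A)=\sum_{x\in X:\,\rho_x>0}\frac{\PP(x\in A)}{\rho_x}\le\frac\theta n.\qedhere
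\]
\end{proof}

\subsection{A covering inequality}
The \emph{covering number} $\tau$ of a profile $(A,S)$ is the least number of sets in the support of $S$ whose union is $A$. Note that $\tau\le|A|$, and that $\beta=0$ if and only if $\tau\ge k$. For $B\subseteq A$, we write $\tau(B)$ and $W(B)$ for the covering number and the weight of $(B,S\cap B)$.

Call the profile \emph{critical} if $\tau(A\setminus\{x\})<\tau$ for all $x\in A$. Call it \emph{connected} if, for every partition of $A$ into two nonempty parts, some support set meets both parts. The hypergraph form of Gallai's theorem states that
\begin{equation}
\label{eq:gallai}
\text{critical and connected}\quad\Longrightarrow\quad|A|\ge2\tau-1 .
\end{equation}
This is the theorem in \cite[Sec.~2]{sebo}, applied to the hereditary hypergraph of all subsets of support sets; see also \cite{stehlik}.

The inequality in the next lemma is a weighted relative of the cover-free bounds in \cite{huang,hu}. It may be contained in those works, and we claim no priority for it. We give a proof because we also need to know when it is strict.

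\begin{lemma}
\label{lem:cover}
Every profile satisfies $W\ge\tau^2$. The inequality is strict if $|A|>\tau$.
\end{lemma}
\begin{proof}
We use induction on $|A|$. The cases $|A|\le1$ are immediate, so let $|A|\ge2$.

For a nonempty proper subset $B$ of $A$, put $\pi_B=\PP(S\cap B\ne\emptyset)$. Conditioning $(B,S\cap B)$ on this event divides all marginals by $\pi_B$ and preserves the covering number. The induction hypothesis therefore gives
\begin{equation}
\label{eq:induction}
W(B)\ge\tau(B)^2/\pi_B,
\end{equation}
with strict inequality if $|B|>\tau(B)$.

\emph{Case 1: the profile is not critical.} Choose $x$ with $\tau(A\setminus\{x\})=\tau$. Then $W>W(A\setminus\{x\})\ge\tau^2$.

\emph{Case 2: the profile is not connected.} Partition $A$ into nonempty sets $B,B'$ such that no support set meets both. Then $\tau=\tau(B)+\tau(B')$ and $\pi_B+\pi_{B'}\le1$. By \eqref{eq:induction} and the Cauchy--Schwarz inequality,
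\[
W\ge\frac{\tau(B)^2}{\pi_B}+\frac{\tau(B')^2}{\pi_{B'}}\ge\tau^2 .
\]
If $|A|>\tau$, then $|B|>\tau(B)$ or $|B'|>\tau(B')$, so the first inequality is strict.

\emph{Case 3: the profile is critical and connected.} Criticality and $|A|\ge2$ imply $\tau\ge2$. Since $\EE\sum_{x\in S}1/\rho_x=|A|$, some support set $S_0$ satisfies $W(S_0)\ge|A|$. By \eqref{eq:gallai}, $W(S_0)\ge2\tau-1$. The proper subset $B=A\setminus S_0$ has $\tau(B)\ge\tau-1\ge1$. Moreover, $\pi_B<1$, because $S_0$ has positive probability and misses $B$. Hence \eqref{eq:induction} gives
\[
W=W(S_0)+W(B)>2\tau-1+(\tau-1)^2=\tau^2.\qedhere
\]
\end{proof}

\subsection{Allowing a positive blocking probability}
Call a profile \emph{regular} if $|A|=k$ and $W\le k^2+1$. Its \emph{defect} is $D:=\PP(|S|\ne1)$ if it is regular, and $D:=1$ otherwise.

\begin{lemma}
\label{lem:stable}
There is $K=K(k)\ge1$ such that every profile satisfies
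\begin{equation}
\label{eq:stable}
W-k^2+K\beta\ge D/K .
\end{equation}
\end{lemma}
\begin{proof}
The claim is clear if $W>k^2+1$. Otherwise $|A|\le k^2+1$, and $\rho_x\ge1/(k^2+1)$ for every $x\in A$.

First fix a size $s\le k^2+1$ with $s\ne k$. The laws on subsets of $[s]$ with $W\le k^2+1$ form a compact set, on which $W$ and $\beta$ are continuous. Suppose that $\beta=0$. Then $s\ge\tau\ge k$, so $s>k$. Either $\tau>k$ or $s>\tau=k$, and in both cases Lemma~\ref{lem:cover} gives $W>k^2$. Thus $\max\{\beta,W-k^2\}$ is positive on the compact set. It is therefore at least some $c_0\in(0,1]$, which can be chosen for all of the finitely many sizes $s$. This yields \eqref{eq:stable} whenever $K\ge(k^2+1)/c_0$.

Now let $|A|=k$. Put $u=\PP(|S|\ge2)$ and $z=\PP(S=\emptyset)$, so that $D=u+z$. Some pair of points lies in $S$ with probability at least $u/k^2$. We can cover this pair by $S_1$ and the other $k-2$ points by $S_2,\dots,S_{k-1}$, one each. Hence
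\[
\beta\ge u\,k^{-2}(k^2+1)^{-(k-2)} .
\]
We also have $1/\rho\ge2k-k^2\rho$ for $\rho>0$, and $\sum_x\rho_x=\EE|S|\le1-z+(k-1)u$. Therefore
\[
W-k^2\ge k^2z-k^2(k-1)u .
\]
For $K\ge k^5(k^2+1)^{k-2}$, the left side of \eqref{eq:stable} is at least $z+u=D$.
\end{proof}

Apply \eqref{eq:stable} to $\nu_A$ and take expectations. Lemma~\ref{lem:reduction} and $kV=k^2n$ give
\begin{equation}
\label{eq:converse}
\varepsilon\ge\frac{k^2}{K}\Big(1-\frac{\theta}{kV}\Big)+\frac{\EE D(\nu_A)}{K^2}.
\end{equation}
This proves the lower bound in \eqref{eq:main} with $c_k=k^2/K$. \hfill$\square$

\section{Proof of the Upper Bound in Theorem~\ref{thm:threshold}}
\label{app:schedules}

\subsection{Initialization by sensing}
\begin{lemma}
\label{lem:init}
The nodes of a group can obtain distinct ranks $1,\dots,n$ in a time that has an exponential tail and mean at most $2n^2$. They can then agree on a uniformly random element of $[F]$ in $\lceil\log_2F\rceil$ slots.
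\end{lemma}
\begin{proof}
Use rounds of $n^2$ slots. In each round, every node transmits in one uniformly random slot and listens in the others. All members learn the same set of busy slots. With probability at least $1-\binom n2/n^2\ge1/2$, this set has $n$ elements, and their order defines the ranks. Otherwise another round follows. Afterwards, the node of rank~1 draws the element from its private randomness. It announces the binary digits by transmitting or remaining silent.
\end{proof}
After initialization, each group follows a periodic schedule aligned with the common clock. The initialization does not affect long-run averages.

\subsection{Codebooks}
A \emph{codebook} for $n'$ nodes, with $L$ slots and $F$ labels, assigns to each label $i\in[F]$ pairwise disjoint $k$-element sets $A_{i,1},\dots,A_{i,n'}\subseteq[L]$. With $U_j:=\bigcup_rA_{j,r}$, we require
\begin{equation}
\label{eq:codebook}
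|A_{i,r}\cap U_j|\le1\qquad\text{for all $r$ and all $j\ne i$}.
\end{equation}
Placing copies of a codebook on disjoint slots gives a codebook for more nodes with the same labels. Deleting nodes also preserves \eqref{eq:codebook}.

\begin{lemma}
\label{lem:use}
A codebook with $n'\le n$ yields a protocol with
\begin{equation}
\label{eq:use}
\zeta_\theta\le\Big(1-\frac\theta L\Big)^++\frac{k-1}{F}+\frac{n-n'}{n}.
\end{equation}
If $n'=n$ and $\theta\ge JL$ for an integer $J\ge1$, it also yields a protocol with $\zeta_\theta\le((k-1)/F)^J$.
\end{lemma}
\begin{proof}
Each group draws a uniform label $i$. Its node of rank $r\le n'$ transmits in the slots $A_{i,r}$ of every period of $L$ slots, and its other nodes are silent. The probability that another group has the label of group~1 is at most $(k-1)/F$. If none does, then by \eqref{eq:codebook} the other groups block at most $k-1$ of the $k$ slots in $A_{i,r}$. The node then has a singleton at a fixed position of every period, which proves \eqref{eq:use}.

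For the second claim, each group draws $J$ independent labels and uses them in turn, with total period $JL$. A window of $\theta$ slots contains every position of this period. A violation therefore requires a coincidence of labels in each of the $J$ parts.
\end{proof}

\subsection{The coordinate codebook}
\begin{lemma}
\label{lem:cube}
For each $d\ge1$ there is a codebook for $k^{d-1}$ nodes with $k^{d+1}$ slots and $kd$ labels.
\end{lemma}
\begin{proof}
The slots are the pairs $(f,x)\in\mathbb Z_k\times\mathbb Z_k^d$, where $f$ is the frame. The labels are the pairs $(i,b)\in[d]\times\mathbb Z_k$. Let $w_i\in\mathbb Z_k^d$ have $i$-th coordinate $0$ and all other coordinates $1$. For the label $(i,b)$, index the nodes by the vectors $x$ with $x_i=b$, and give node $x$ the slots
\[
\{(f,\ x+fw_i):\ f\in\mathbb Z_k\}.
\]
These sets are disjoint. Their union consists of the slots whose position has $i$-th coordinate $b$. A label $(i,b')$ with $b'\ne b$ uses none of them. A label $(j,b')$ with $j\ne i$ uses the slot of node $x$ in frame $f$ only if $x_j+f=b'$, which holds for exactly one $f$.
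\end{proof}

Choose $d$ with $k^{d-1}\le\sqrt n<k^d$, and take $\lfloor n/k^{d-1}\rfloor$ copies of this codebook. Then $L\le k^2n=kV$ and $n-n'<\sqrt n$. For $\theta\le kV$, inequality \eqref{eq:use} gives
\[
\zeta^*_\theta\le1-\frac{\theta}{kV}+\frac1d+\frac1{\sqrt n}.
\]
Since $d\ge\max\{1,\ln n/(2\ln k)\}$, this proves the upper bound in \eqref{eq:main}. The equivalence in Theorem~\ref{thm:threshold} follows from \eqref{eq:main} and the monotonicity of $\zeta^*_\theta$ in $\theta$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:limit}}
\label{app:limit}
The set $A$ in Lemma~\ref{lem:reduction} takes finitely many values, so that lemma gives $\zeta^*_\theta\ge\psi_k(\theta/n)$. For the other direction, we show that a profile can be realized at a cost of $W$ slots per node.

\begin{lemma}
\label{lem:realize}
Let $\nu=(A,S)$ be a profile with rational probabilities, and let $F\ge k$. There are an integer $n_0$, a block of at most $n_0W(\nu)$ slots, and, for each label in $[F]$, an assignment of disjoint sets of these slots to $n_0$ nodes, with the following property. If $k$ groups use distinct labels, then at most a fraction $\beta(\nu)$ of the nodes of each group has no singleton in the block.
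\end{lemma}
\begin{proof}
Write $S=h(Y)$, where $Y$ is uniform on some set $[q]$. Put $n_0=q^{F-1}$. For every $x\in A$ and every nonempty $Z\subseteq[F]$, create
\begin{equation}
\label{eq:types}
(q\rho_x)^{|Z|-1}(q-q\rho_x)^{F-|Z|}
\end{equation}
slots of \emph{type} $(x,Z)$, where $0^0=1$. These numbers are integers. By the binomial theorem, their sum over $Z$ is at most $n_0/\rho_x$. The block therefore has at most $n_0W(\nu)$ slots.

For the label $i$, index the nodes by the vectors $y\in[q]^{[F]\setminus\{i\}}$. For each $x\in A$, node $y$ is to receive one slot of type
\[
\big(x,\ \{i\}\cup\{j\ne i:\ x\in h(y_j)\}\big).
\]
For $Z\ni i$, the number of nodes that need type $(x,Z)$ is exactly \eqref{eq:types}. They can therefore be given distinct slots.

A group with label $j$ uses only slots of types $(x,Z)$ with $j\in Z$. Let the other groups have labels $j_1,\dots,j_{k-1}$, distinct from each other and from $i$. Node $y$ then has no singleton only if $h(y_{j_1})\cup\dots\cup h(y_{j_{k-1}})=A$. For uniform $y$, these sets are independent copies of $S$. The fraction of such nodes is thus at most $\beta(\nu)$.
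\end{proof}

The function $\psi_k$ is finite and convex on $[0,\infty)$, hence continuous at $\lambda>0$. Given $\eta>0$, we can therefore choose a finite mixture with
\[
\sum_j\alpha_jW(\nu_j)<\lambda,\qquad\sum_j\alpha_j\beta(\nu_j)<\psi_k(\lambda)+\eta .
\]
By continuity of $W$ and $\beta$, we may take the profiles to be rational.

Fix $F\ge k$, and let $n_j$ be the number of nodes that Lemma~\ref{lem:realize} provides for $\nu_j$. Take $\lfloor\alpha_jn/n_j\rfloor$ copies of the corresponding block. For large $n$, all blocks fit into one period of $\theta$ slots. They serve all but $O(1)$ nodes of each group, and the remaining nodes stay silent. Each group obtains ranks and one uniform label by Lemma~\ref{lem:init}. The labels are distinct except with probability at most $k^2/F$. Hence
\[
\zeta^*_\theta\le\psi_k(\lambda)+\eta+k^2/F+O(1/n).
\]
Letting first $n\to\infty$, and then $F\to\infty$ and $\eta\to0$, completes the proof. \hfill$\square$

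\section{Proof of Theorem~\ref{thm:rate}}
\label{app:rate}

\subsection{A codebook with many labels}
Following \cite{fischer,gkk}, we replace the coordinate directions by nearly orthogonal vectors, of which there are exponentially many.

\begin{lemma}
\label{lem:rs}
Let $\gamma\in(0,1)$, $d\ge1$ and $Q=kd^2$. There is a codebook for some number $1\le n_0\le Q^d$ of nodes, with $L_0$ slots and $F$ labels, where
\[
L_0\le\frac{e^{2/d}}{1-\gamma}\,k^2n_0,\qquad F=\big\lfloor e^{\gamma^2d/(4k^2)}\big\rfloor .
\]
Its slots form $k$ equally long frames, and every node has one slot in each frame.
\end{lemma}
\begin{proof}
For independent uniform vectors $a,a'\in\{-1,1\}^d$, Hoeffding's inequality gives
\[
\PP\big(|\langle a,a'\rangle|>\gamma d/k\big)\le2e^{-\gamma^2d/(2k^2)} .
\]
By a union bound over the $\binom F2$ pairs, there are $a_1,\dots,a_F\in\{-1,1\}^d$ with $|\langle a_i,a_j\rangle|\le\gamma d/k$ for all $i\ne j$.

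The slots are the pairs $(f,x)$ with $f\in\{0,\dots,k-1\}$ and $x\in\{2-k,\dots,Q+k-1\}^d$. Put $H=\lceil(1-\gamma)d\rceil$. Say that $(f,x)$ is \emph{allowed} for label $j$ if
\[
\big(\langle a_j,x\rangle-fd\big)\bmod kd\ \in\ \{0,\dots,H-1\}.
\]
For label $i$, index the nodes by the points $x\in[Q]^d$ for which $(0,x)$ is allowed. Since $kd$ divides $Q$, the value $\langle a_i,x\rangle$ is equidistributed modulo $kd$ on $[Q]^d$. The number of nodes is thus $n_0=Q^dH/(kd)$ for every label.

Node $x$ receives the slots $(f,x+fa_i)$ for $0\le f<k$. Different nodes receive disjoint sets. All these slots are allowed for label $i$, because $\langle a_i,x+fa_i\rangle-fd=\langle a_i,x\rangle$.

Now let $j\ne i$. The values of $\langle a_j,x+fa_i\rangle-fd$ in two frames at distance $s\in[k-1]$ differ by the integer $s(d-\langle a_j,a_i\rangle)$. This integer is within $\gamma d$ of $sd$, so it lies in $[H,kd-H]$. The two values therefore cannot both have residues in $\{0,\dots,H-1\}$. At most one slot of node $x$ is allowed for label $j$, which proves \eqref{eq:codebook}.

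Finally, $L_0=k(Q+2k-2)^d\le kQ^de^{2/d}$ and $Q^d\le kn_0/(1-\gamma)$.
\end{proof}

Choose $\gamma$ with $1/(1-\gamma)<1+\delta$. Let $d$ be the largest integer with $(kd^2)^d\le\sqrt n$, so that $d=(1+o(1))\ln n/(4\ln\ln n)$. Take $\lceil n/n_0\rceil$ copies of the codebook, merge their frames of equal index, and delete the surplus nodes. For large $n$, the result is a codebook for $n$ nodes with
\[
L\le\frac{e^{2/d}}{1-\gamma}\,k^2(n+\sqrt n)\le(1+\delta)kV
\]
and $\ln F=\Omega(\ln V/\ln\ln V)$. The upper bound in \eqref{eq:rate} follows from Lemma~\ref{lem:use} with
\[
J=\lfloor\theta/L\rfloor\ge\frac{\theta}{2(1+\delta)kV}.
\]

\subsection{The lower bound}
We use the notation of Appendix~\ref{app:converse} and assume $n\ge2$. Define $A'$ like $A$, but for a uniformly random node of group~2. Then $A'$ is an independent copy of $A$. If $A=A'$, the tagged node has no singleton.

Put $r=2\theta/n\le\theta$. Since $\EE|A|\le\theta/n$, Markov's inequality gives $\PP(|A|\le r)\ge1/2$. The window has at most $(e\theta/r)^r$ subsets of size at most $r$. By the Cauchy--Schwarz inequality,
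\[
\varepsilon\ge\sum_{B:\,|B|\le r}\PP(A=B)^2\ge\frac14\Big(\frac{en}2\Big)^{-2\theta/n}.
\]
Since $\theta/n=k\theta/V$, this is the lower bound in \eqref{eq:rate}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:two}}
\label{app:two}

\subsection{The order at the critical threshold}
The upper bound in (a) is part of Theorem~\ref{thm:threshold}. For the lower bound, let $\theta=2V=4n$, use the notation of Appendix~\ref{app:converse}, and put $\bar D=\EE D(\nu_A)$. By \eqref{eq:converse}, $\varepsilon\ge\bar D/K^2$. It therefore suffices to prove
\begin{equation}
\label{eq:defect}
\bar D>\frac1{16J},\qquad J:=\lfloor32\ln(2\theta^2)\rfloor+1 .
\end{equation}
Suppose that \eqref{eq:defect} fails. We construct a short message that carries too much information about $J$ independent patterns. Arguments of this kind are familiar from locally decodable codes \cite{katz}.

For a pattern $\omega$ in the support of $\mu$, define a permutation $\sigma_\omega$ of $X$ as follows. It exchanges the two elements of every set $A_v(\omega)$ whose profile is regular, and it fixes all other slots. Define the signs
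\begin{align*}
s(x,\omega)&:=-1\text{ if }\sigma_\omega(x)\ne x,&&\text{and }+1\text{ otherwise},\\
g(x,\omega')&:=-1\text{ if }x\in S(\omega'),&&\text{and }+1\text{ otherwise}.
\end{align*}
Call the triple $(x,\omega,\omega')$ \emph{exceptional} if
\[
s(x,\omega)\,g(x,\omega')\,g(\sigma_\omega(x),\omega')=-1 .
\]
This happens exactly when $\sigma_\omega$ moves $x$ and $S(\omega')$ contains both or neither of $x$ and $\sigma_\omega(x)$.

Let $x$ be uniform on $X$ and let $\omega,\omega'\sim\mu$, all independent. Each regular set contains two of the $4n$ slots, so
\begin{equation}
\label{eq:indep}
\PP\big((x,\omega,\omega')\text{ exceptional}\big)\le\bar D/2 .
\end{equation}
On the other hand, $S(\omega)$ contains both slots of every pair that $\sigma_\omega$ exchanges. Moreover, $\nu_A$ is regular with probability at least $1-\bar D$. Hence
\begin{equation}
\label{eq:diag}
\PP\big((x,\omega,\omega)\text{ exceptional}\big)\ge(1-\bar D)/2\ge1/4 .
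\end{equation}

Now draw $x_0$ uniformly from $X$, and draw $\omega_1,\dots,\omega_J,\omega'$ from $\mu$, all independently. Put $x_j=\sigma_{\omega_j}(x_{j-1})$. Because the maps are permutations, each $x_j$ is uniform and independent of $(\omega_1,\dots,\omega_J,\omega')$. The message is
\[
M:=(x_0,x_J,\xi),\qquad\xi:=\prod_{j=1}^Js(x_{j-1},\omega_j).
\]
It takes at most $2\theta^2$ values. Say that $M$ \emph{marks} a pattern $\tilde\omega$ if $\xi\,g(x_0,\tilde\omega)\,g(x_J,\tilde\omega)=-1$. By telescoping, this holds exactly when an odd number of the triples $(x_{j-1},\omega_j,\tilde\omega)$, $j\in[J]$, are exceptional.

By \eqref{eq:indep}, $M$ marks $\omega'$ with probability at most $J\bar D\le1/16$. For $\tilde\omega=\omega_i$, apply \eqref{eq:diag} to the triple with $j=i$, and \eqref{eq:indep} to the others. This shows that $M$ marks $\omega_i$ with probability at least $1/4-1/16$.

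The law of $(M,\omega_i)$ is thus at total variation distance at least $1/8$ from that of $(M,\omega')$, which is the product of its marginals. Pinsker's inequality gives $I(\omega_i;M)\ge1/32$. Since the $\omega_i$ are independent,
\[
\frac J{32}\le\sum_{i=1}^JI(\omega_i;M)\le I(\omega_1,\dots,\omega_J;M)\le\ln(2\theta^2).
\]
This contradicts the choice of $J$ and proves (a).

\subsection{Simultaneous optimality}
Given the common randomness, the tagged node has a singleton in slot $x$ with probability at most $\rho_x(1-\rho_x)/n\le1/(2V)$. A union bound gives $\PP(\Delta(t)\ge\theta)\ge1-\theta/(2V)$ for $t\ge\theta-1$. Summing over $\theta=1,\dots,2V$ gives $\EE\Delta(t)\ge V-1/2$ for $t\ge2V$. This proves the lower bounds in (b).

For achievability, choose $d$ with $2^{d-1}\le\sqrt n<2^d$, and take $\lceil n/2^{d-1}\rceil$ copies of the codebook in Lemma~\ref{lem:cube}. This serves all nodes, with $L=(2+o(1))V$ and $F=2d\to\infty$. Put $\ell=\lceil\log_2F\rceil$ and $R=\lceil\sqrt F\rceil$.

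Divide time into epochs of $T_0=\ell+RL$ slots. In each epoch after its initialization, a group announces a fresh uniform label in $\ell$ slots and uses it for $R$ periods. The initialization time has an exponential tail and does not affect the time averages. Call an epoch \emph{bad} if the two labels agree, and \emph{good} otherwise. Epochs are bad independently with probability $1/F$.

In a good epoch, the tagged node has a singleton at the same position of every period. During periods $2,\dots,R$, its AoI is at most the time since that position last occurred. This time takes each value $0,\dots,L-1$ once per period. The slots in question make up a fraction $1-o(1)$ of all slots. Hence $\zeta_\theta\le(1-\theta/L)^++o(1)$ uniformly in $\theta$, which gives the claimed bound on $\zeta_\theta$. These slots contribute at most $L/2$ to the average AoI.

For the remaining slots, let $G$ be the number of consecutive bad epochs immediately before the current one. It is independent of the current labels, and $\EE G\le1/(F-1)$. The AoI is at most $\ell+2L+GT_0$ in the first $\ell+L$ slots of a good epoch. It is at most $L+(G+1)T_0$ throughout a bad epoch. Together, these slots contribute $O(L/R+T_0/F)=o(L)$. The average AoI is therefore $(1+o(1))V$. \hfill$\square$

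\end{document}
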